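\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{When do Hankel singular values justify\\ optimal feedback from a reduced-order model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator for a large linear system is often obtained by solving the Riccati equation of a balanced reduced-order model and applying its gain to the retained coordinates of the true state. We ask whether the Hankel singular values $\sigma_j$ can justify this without a separation of time scales. We consider stable systems with distinct $\sigma_j$ and with noise that enters through the control channels. Neither a small tail nor a large gap of the $\sigma_j$ suffices. What matters is an explicit \emph{amplified tail} $T$, which can be exponentially larger than the tail. Let $\nu=1+2\sum_j\sigma_j$. If $T\le 1/(8\nu)$, then truncation and homogenization both give stabilizing feedback, with an excess cost of at most $28T^2$ times the sum of the full and reduced optimal costs. If $T>5\nu$, the reduced order is even and $\sigma_1\ge1$, then each method destabilizes some system with these singular values. For $\sigma_j=e^{-a(\sqrt j-1)}$ the transition occurs at $a=\pi$. For LQG balancing we obtain a stability criterion whose constant is optimal.
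\end{abstract}

\section{Introduction}

The Riccati equation of a high-dimensional control system is expensive to solve, so the system is often reduced first and the optimal feedback of the small model is used in the large one. Zhang, Latorre, Pavliotis and Hartmann \cite{ZLPH} examined this strategy, ``first reduce, then optimize'', for diffusions with two time scales. For the linear quadratic regulator they argue that the reduced feedback becomes exact as the ratio $\eps$ of the time scales tends to zero; see also \cite{KKO,DQH}. In their 270-dimensional example the reduced dimension is read off from a gap in the Hankel singular values, and they note that these values do not depend on $\eps$. It is therefore natural to ask whether their result can be improved to one in which the singular values replace $\eps$.

The theory of model order reduction suggests that it can. For balanced truncation \cite{Moore,Glover} and its singular perturbation variant \cite{LA}, the input-output error is at most twice the sum of the discarded singular values. Bounds of this type have been carried over to quadratic costs \cite{BHRR}, to open-loop optimal controls \cite{KMUV} and to dynamic output feedback \cite{Curtain,RZFL}. Less is known about state feedback, although it is a standard use of reduced Riccati equations \cite{AS}. Damm and Redmann \cite[Sec.~4.3]{DR}, working with LQG balancing and multiplicative noise, point out that they have no a priori estimate of the order needed for stability. Lutkus, Lindemann and Tu \cite[App.~G.1]{LLT} give a low-dimensional example in which a gain obtained by balanced truncation destabilizes. We know of no earlier criterion for state feedback in terms of the singular values alone, and of no lower bound for such criteria.

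\subsection{Feedback from a balanced model}

The difficulty can be seen in the symmetric system with one input and one output,
\begin{equation}\label{sym}
\cS_n(b):\qquad A_{ij}=-\frac{b_ib_j}{\sigma_i+\sigma_j},\qquad B=C\tp=(b_1,\dots,b_n)\tp,\qquad b_i>0 .
\end{equation}
It is stable and balanced, with Hankel singular values $\sigma_1>\dots>\sigma_n>0$. The $b_i$ set its time scales. Under the constant input $1$, the $j$-th state contributes
\begin{equation}\label{rho}
\rho_j=2\sigma_j\prod_{i\ne j}\frac{\sigma_j+\sigma_i}{\sigma_j-\sigma_i}
\end{equation}
to the stationary output. Deleting the last state changes this output by only $2\sigma_n$, although $|\rho_n|$ can be exponentially larger. The remaining states shift so as to make up the difference. A feedback law weighs these states differently from the output, and in the feedback loop the cancellation is lost.

\subsection{A criterion and its sharpness}

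If $k$ states are retained, the relevant quantity is $T=|\rho_{k+1}+\dots+\rho_n|$. We prove that $T$ is the exact worst-case gain from the input to the output of the discarded coordinates (Theorem~\ref{thm:proj}). We then show that $T$ decides whether the reduced feedback is safe, up to a factor that depends only on $\nu=1+2\sum_j\sigma_j$; see Table~\ref{tab}. The positive result holds for any number of states, inputs and outputs, and for any time scales.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
condition & systems with the given $\sigma_j$ & \\ \hline
$T\le1/(8\nu)$ & all are stabilized, with a cost bound & Theorem~\ref{thm:safe}\\
$T>5\nu$, $k$ even, $\sigma_1\ge1$ & some are destabilized & Theorem~\ref{thm:unsafe}
\end{tabular}
\caption{Feedback from the truncated or the homogenized model of a stable system with distinct Hankel singular values.}\label{tab}
\end{table}

One consequence is a divergence phenomenon. For $\sigma_j=e^{-a(\sqrt j-1)}$ with $a<\pi$, there is one sequence $b$ such that $\cS_n(b)$ is destabilized by the feedback from its truncation of order $k$, for every large even $k$ and every $n\ge2k$. This happens although the model error decays faster than any power of $k$.

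Several tools are borrowed. The form \eqref{sym} and its signed version are the balanced canonical form of \cite{Ober}. Symmetric systems are known to be extremal for the classical tail bound; see \cite{OR} and the references there. Resolvents of the squared Hankel operator go back to \cite{AAK}, and they appear together with Cauchy-type matrices in \cite{GG}. We combine them with interpolation at the alternation points of a Chebyshev--Markov rational function, a classical device for Bernstein-type inequalities \cite{BE}. The reciprocal transformation in Appendix~\ref{app:cost} is from \cite{LA}.

Section~\ref{sec:problem} introduces the control problem and states the three theorems. Section~\ref{sec:appl} applies them to spectral gaps, to decay rates and to LQG balancing. The theorems are proved in Appendices~\ref{app:res}, \ref{app:cost} and \ref{app:unstable}, in this order.

\section{Balanced control problem}\label{sec:problem}

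We first fix the notation. For a rational matrix function $H$, let $\|H\|_\infty$ be the supremum of its spectral norm on $i\R$, and let $\|H\|_2^2=(2\pi)^{-1}\int\|H(i\omega)\|_F^2\,d\omega$. We write $s-A$ for $sI-A$. The state $z_t\in\R^n$ solves
\[
dz_t=(Az_t+Bu_t)\,dt+B\,dw_t ,
\]
where $w$ is a standard Brownian motion and $A,B,C$ are real matrices. As in \cite{ZLPH}, noise and control act through the same channels. We set $G(s)=C(s-A)^{-1}B$.

\subsubsection*{Assumption 1} The matrix $A$ is Hurwitz and the system is balanced:
\begin{equation}\label{lyap}
A\Sigma+\Sigma A\tp+BB\tp=0,\qquad A\tp\Sigma+\Sigma A+C\tp C=0 .
\end{equation}

\subsubsection*{Assumption 2} $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ with $\sigma_1>\dots>\sigma_n>0$.

\medskip\noindent
Every stable minimal system satisfies Assumption 1 in suitable coordinates.

\subsection*{Cost functional}

The cost of the feedback $u=-Kz$ is
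\[
J(K)=\limsup_{t\to\infty}\frac1{2t}\,\bE\int_0^t\big(|Cz_r|^2+|u_r|^2\big)\,dr .
\]
We use the following standard facts \cite{AM}. The Riccati equation
\[
A\tp S_*+S_*A-S_*BB\tp S_*+C\tp C=0
\]
has a unique positive semidefinite solution, and $S_*\le\Sigma$. The gain $F_*=B\tp S_*$ is stabilizing and optimal, with cost $J_*=\frac12\tr(B\tp S_*B)$. The return difference $W_*=I+F_*(s-A)^{-1}B$ has a stable inverse and satisfies
\begin{equation}\label{kalman}
W_*^*W_*=I+G^*G\ \text{ on } i\R,\qquad \|GW_*^{-1}\|_2^2\le2J_* .
\end{equation}
For every stabilizing $K$,
\begin{equation}\label{regret}
J(K)-J_*=\tfrac12\big\|(K-F_*)(s-A+BK)^{-1}B\big\|_2^2 .
\end{equation}
This is the linear-quadratic form of the entropy identity in \cite[App.~C]{ZLPH}, and it does not require $A$ to be Hurwitz.

\subsection{Reduced-order models}

Fix $1\le k<n$, write $z=(x,y)$ with $x\in\R^k$, and partition the matrices accordingly. The \emph{truncated} model is $(\hat A,\hat B,\hat C)=(A_{11},B_1,C_1)$. The \emph{homogenized} model, or singular perturbation approximation, is
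\[
\hat A=A_{11}-A_{12}A_{22}^{-1}A_{21},\quad \hat B=B_1-A_{12}A_{22}^{-1}B_2,\quad \hat C=C_1-C_2A_{22}^{-1}A_{21}.
\]
Both are well defined, stable and balanced with $\Sigma_1=\diag(\sigma_1,\dots,\sigma_k)$ \cite{PS,LA}. Their transfer functions satisfy
\begin{equation}\label{tail}
\|G-\hat G\|_\infty\le4\sum_{j>k}\sigma_j .
\end{equation}
Indeed, the bound holds with $2$ in place of $4$ for truncation \cite{Glover}, and also for homogenization if a constant feedthrough term is added \cite{LA}. Evaluation at infinity shows that omitting this term at most doubles the bound. We also use that $\|H\|_\infty$ is at most twice the sum of the Hankel singular values of $H$, for any stable strictly proper $H$ \cite{Glover}.

Let $S$, $F=\hat B\tp S$, $\hat J$ and $\hat W$ be the Riccati solution, gain, optimal cost and return difference of the reduced model. The \emph{reduced feedback} is $u=-Fx$, that is, $K=[F,0]$. We say that it \emph{destabilizes} if $A-BK$ has an eigenvalue with positive real part.

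\begin{rem}\rm
The scaling of \cite{ZLPH} replaces $(A,B)$ by $(DAD,DB)$ with $D=\diag(I,\eps^{-1}I)$. If $C$ is replaced by $CD$, then \eqref{lyap} is preserved, so a criterion in terms of $\Sigma$ cannot see $\eps$. The state cost in \cite{ZLPH} is $|z|^2$, whereas we allow any $|Cz|^2$ and balance with respect to it. Our examples do not contradict the limit $\eps\to0$ studied there.
\end{rem}

\subsection{The amplified tail}

Set $r_0=1$ and
\[
r_j(\mu)=\prod_{i\le j}\frac{\mu+\sigma_i}{\mu-\sigma_i},\qquad\text{so that}\qquad r_n(\mu)=1+\sum_{j=1}^n\frac{\rho_j}{\mu-\sigma_j}
\]
with $\rho_j$ as in \eqref{rho}. Since $r_n(-\sigma_i)=0$, we have $\sum_j\rho_j/(\sigma_i+\sigma_j)=1$ for all $i$. Hence the stationary state of $\cS_n(b)$ is
\begin{equation}\label{steady}
(-A^{-1}B)_j=\rho_j/b_j=b_j^{-1}\Res_{\sigma_j}r_n .
\end{equation}
On the annulus $\sigma_{k+1}<|\mu|<\sigma_k$ the function $f=(-1)^kr_n$ has the expansion
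\begin{equation}\label{laurent}
f(\mu)=\prod_{i\le k}\Big(1+2\sum_{m\ge1}\frac{\mu^m}{\sigma_i^m}\Big)\prod_{i>k}\Big(1+2\sum_{m\ge1}\frac{\sigma_i^m}{\mu^m}\Big)=\sum_{m\in\mathbb Z}c_m\mu^m .
\end{equation}
We define the \emph{amplified tail} $T$ and its second-order analogue $T'$ by
\[
T=c_{-1}=(-1)^k\sum_{j>k}\rho_j,\qquad T'=c_{-2}=(-1)^k\sum_{j>k}\sigma_j\rho_j .
\]
All terms in \eqref{laurent} are nonnegative. Therefore $T$ can only decrease when a factor is deleted, and $T\ge2\sum_{j>k}\sigma_j$. Let $\Pi$ be the coordinate projection $(x,y)\mapsto(0,y)$.

\begin{thm}\label{thm:proj}
Under Assumptions 1 and 2,
\[
\|C\Pi(s-A)^{-1}B\|_\infty\le T,\qquad \|B\tp\Sigma\Pi(s-A)^{-1}B\|_\infty\le T' .
\]
Both are equalities for every system $\cS_n(b)$.
\end{thm}

\subsection{Stability and cost of the reduced feedback}

Recall that $\nu=1+2\sum_{j\le n}\sigma_j$.

\begin{thm}\label{thm:safe}
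Let Assumptions 1 and 2 hold, and let $T\le1/(8\nu)$. For the truncated and for the homogenized model, $A-BK$ is Hurwitz and
\[
J(K)-J_*\le28\,T^2\,(J_*+\hat J).
\]
For the truncated model, moreover, $\hat J\le\nu^2J_*$.
\end{thm}

\begin{thm}\label{thm:unsafe}
Let $\sigma_1>\sigma_2>\dots>0$ be a finite or infinite sequence with $\sigma_1\ge1$. There are $b_1,b_2,\ldots>0$ such that the following holds whenever $k$ is even, $n>k$, and $\sigma_1,\dots,\sigma_n$ satisfy $T>5\nu$.
\begin{enumerate}
\item[(i)] The feedback from the truncated model of order $k$ destabilizes $\cS_n(b)$. This remains true for any other positive values of $b_{k+1},\dots,b_n$.
\item[(ii)] Some system with one input and one output, satisfying Assumptions 1 and 2 with these singular values, is destabilized by the feedback from its homogenized model of order $k$.
\end{enumerate}
\end{thm}

\begin{rem}\rm
Theorem~\ref{thm:unsafe} describes the worst case. Its systems have widely separated time scales, and we do not estimate the separation that is needed. In (ii) the discarded variables are slow. We leave open the range $1/(8\nu)<T\le5\nu$, and we claim no lower bound for odd $k$ or for $\sigma_1<1$.
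\end{rem}

\section{Three applications}\label{sec:appl}

We first show that a gap in the singular values gives no guarantee. We then locate the critical decay rate, and finally turn to a balancing method that was designed for feedback.

\subsection{A large gap and a small tail}

Let $0<\delta<1$, let $k\ge4$ be even, and take $n=k+1$ and
\[
\sigma_1=1,\qquad \frac2k>\sigma_2>\dots>\sigma_k>\frac1k,\qquad \sigma_n=\frac\delta k .
\]
Then $\nu\le7$ and $\sigma_n<\delta\sigma_k$. Since $(1+\xi)/(1-\xi)\ge e^{2\xi}$ for $0\le\xi<1$,
\[
T=2\sigma_n\prod_{i\le k}\frac{\sigma_i+\sigma_n}{\sigma_i-\sigma_n}\ge\frac{2\delta}k\,e^{(k-1)\delta}.
\]
For any $\delta$, Theorem~\ref{thm:unsafe} applies once $k$ is large. Thus each method can destabilize although a single state is discarded, the gap is arbitrarily wide and the model error \eqref{tail} is arbitrarily small. For instance, $\delta=1/10$ and $k=100$ give $\sigma_n=10^{-3}$ and $T>39>5\nu$.

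\subsection{Critical decay of the singular values}

\begin{prop}\label{prop:decay}
Let $\sigma_j=e^{-a(\sqrt j-1)}$ with $a>0$. For large $k$ and all $n\ge2k$,
\begin{equation}\label{asymp}
T\asymp k^{-1/2}\exp\big((\pi^2/a-a)\sqrt k\,\big),
\end{equation}
with constants that depend only on $a$. Consequently there is $k_0(a)$ such that:
\begin{enumerate}
\item[(i)] if $a\ge\pi$, then Theorem~\ref{thm:safe} applies for all $n>k\ge k_0$, and its factor $T^2$ tends to zero as $k\to\infty$, uniformly in $n$;
\item[(ii)] if $a<\pi$, then Theorem~\ref{thm:unsafe} applies for all even $k\ge k_0$ and all $n\ge2k$.
\end{enumerate}
\end{prop}

\begin{proof}
Both consequences follow from \eqref{asymp}, because $\nu$ is bounded and $T$ increases with $n$. Put $h=\log(\sigma_k/\sigma_{k+1})\asymp k^{-1/2}$, $\varrho=\sqrt{\sigma_k\sigma_{k+1}}$ and $g(\mu)=\mu f(\mu)$.

We first estimate $f$, much as in Newman's work on rational approximation \cite{Newman}. Let $\mu\in[\varrho e^{-h/4},\varrho e^{h/4}]$ and write $\mu=e^{-a(\sqrt\kappa-1)}$. Then $\kappa-k\in[1/5,4/5]$ and
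\[
\log f(\mu)=\sum_{i=1}^np(i),\qquad p(\eta)=\log\coth\big(\tfrac a2|\sqrt\eta-\sqrt\kappa|\big).
\]
For $\eta\in[k/3,3k]$ we have $|p''(\eta)|=O((\eta-\kappa)^{-2})$. For $|\eta-\kappa|\le3$ we have $p(\eta)=\frac12\log k-\log|\eta-\kappa|+O(1)$. Outside $[k/2,2k]$, both the sum and the integral of $p$ tend to zero. The midpoint rule and $\int_0^\infty\log\coth(t/2)\,dt=\pi^2/4$ therefore give
\[
\log f(\mu)=\int_0^\infty p(\eta)\,d\eta+O(1)=\frac{\pi^2}a\sqrt k+O(1).
\]
Hence $g(\mu)\asymp\exp((\pi^2/a-a)\sqrt k)$ on this interval.

It remains to show that $T\asymp h\,g(\varrho)$. Let $e_m=c_{m-1}\varrho^m$, so that $e_0=T$ and $\sum_me_m=g(\varrho)$. Both $(1-\mu/\sigma_k)f$ and $(1-\sigma_{k+1}/\mu)f$ have nonnegative Laurent coefficients. This gives $e_{m\pm1}\ge e^{-h/2}e_m$, and so
\[
Te^{-h|m|/2}\le e_m\le Te^{h|m|/2}.
\]
Summing the left inequality gives $T\le g(\varrho)\tanh(h/4)$. Next, $g(\varrho e^{\pm h/4})\le Q\,g(\varrho)$ for some $Q=Q(a)\ge1$. With $N=4h^{-1}\log(4Q)$ we get
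\[
\sum_{|m|>N}e_m\le2Qe^{-hN/4}g(\varrho)=\tfrac12g(\varrho).
\]
The right inequality now gives $\frac12g(\varrho)\le(2N+1)(4Q)^2T$.
\end{proof}

\subsection{LQG balancing}

Here $A$ may be unstable. A minimal system is LQG balanced \cite{JS} if a positive diagonal matrix $M$ solves
\begin{equation}\label{lqg}
A\tp M+MA-MBB\tp M+C\tp C=0,\qquad AM+MA\tp-MC\tp CM+BB\tp=0 .
\end{equation}
Then $F_*=B\tp M$, and the optimal gain of the truncated model gives $K=F_*(I-\Pi)$. So it makes no difference whether one first reduces or first optimizes. Write $M=\diag(\tan\vartheta_j)$ with $\pi/2>\vartheta_1>\dots>\vartheta_n>0$, and compute $T'$ and $\nu$ from $\sigma_j=\sin\vartheta_j$.

\begin{prop}\label{prop:lqg}
If $T'<1$, then $A-BK$ is Hurwitz and
\[
J(K)\le\Big(1+\frac{\sigma_{k+1}^2}{(1-T')^2}\Big)J_* .
\]
Conversely, let $k$ be even, $n=k+1$ and $(1-\nu\sigma_n)T'>1$. Then $K$ destabilizes every LQG balanced system with these $\vartheta_j$, $A=A\tp$ and $B=C\tp\in\R^n$.
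\end{prop}

\begin{proof}
Let $A_c=A-BF_*$. By \eqref{lqg}, the system $(A_c,B,[C;F_*])$ has observability Gramian $M$ and controllability Gramian $(M+M^{-1})^{-1}$; cf.~\cite{Meyer}. The change of state $z\mapsto(I+M^2)^{1/4}z$ turns it into a balanced system $(A',B',C')$ with singular values $\sigma_j$, and
\[
E:=F_*\Pi(s-A_c)^{-1}B=B'^{\top}\Sigma\Pi(s-A')^{-1}B' .
\]
Theorem~\ref{thm:proj} gives $\|E\|_\infty\le T'$. Since $\det(s-A+BK)=\det(s-A_c)\det(I-E)$, stability follows when $T'<1$. By \eqref{regret}, $J(K)-J_*=\frac12\|E(I-E)^{-1}\|_2^2$. The cost bound follows from
\[
\|E\|_2^2=\tr(B\tp M\Sigma^2\Pi B)\le2\sigma_{k+1}^2J_* .
\]

For the converse put $\xi_j=\tan\vartheta_j$. In the symmetric case \eqref{lqg} gives $(A_c)_{ij}=-B_iB_j(1+\xi_j^2)/(\xi_i+\xi_j)$, and minimality gives $B_j\ne0$. Computing as in \eqref{steady}, we find
\[
E(0)=\frac{2\xi_n^2}{1+\xi_n^2}\prod_{i\le k}\frac{\xi_i+\xi_n}{\xi_i-\xi_n}
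=T'\prod_{i\le k}\frac{1+\cos(\vartheta_i+\vartheta_n)}{1+\cos(\vartheta_i-\vartheta_n)} .
\]
The $i$-th factor of the last product lies in $(0,1]$ and is at least $1-2\sigma_i\sigma_n$. Hence $E(0)\ge(1-\nu\sigma_n)T'>1$. As $E(\infty)=0$, the function $1-E$ has a positive zero.
\end{proof}

The constant $1$ in the condition $T'<1$ cannot be increased. Indeed, for $k=2$ and $n=3$ one can make $\nu\sigma_3$ arbitrarily small and give $T'$ any value above $1$ by adjusting $\sigma_2-\sigma_3$. Note that the converse puts no restriction on the time scales. Proposition~\ref{prop:lqg} supplies, for additive noise, an a priori estimate of the kind discussed in \cite{DR}.

\appendix

\section{The projection as a sum of resolvents}\label{app:res}

For $t\ge0$ let $R(t)=(\Sigma^2+t^2)^{-1}$ and $\theta(t)=2\sum_i\arctan(\sigma_i/t)$. The function $\theta$ decreases from $n\pi$ to $0$. Since $r_n(it)=e^{-i\theta(t)}$,
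\begin{equation}\label{sincos}
\sin\theta(t)=\sum_j\frac{t\rho_j}{\sigma_j^2+t^2},\qquad 1-\cos\theta(t)=\sum_j\frac{\sigma_j\rho_j}{\sigma_j^2+t^2}.
\end{equation}

\begin{lem}\label{lem:interp}
For any $t_1>\dots>t_n\ge0$ there are real $\gamma_m$ with $\Pi=\sum_{m=1}^n\gamma_mR(t_m)$. Put $\gamma_0=-\sum_{m\ge1}\gamma_m$.
\begin{enumerate}
\item[(i)] If $\theta(t_m)=(m-\frac12)\pi$, then $\sum_{m=1}^n|\gamma_m|/t_m=T$.
\item[(ii)] If $\theta(t_m)=m\pi$, then $\sum_{m=0}^n|\gamma_m|=T'$.
\end{enumerate}
\end{lem}

\begin{proof}
The $\gamma_m$ exist because the Cauchy matrix $(1/(\sigma_j^2+t_m^2))$ is invertible. Let $\Psi(\zeta)=q(\zeta)/\prod_j(\zeta-\sigma_j^2)$ with a polynomial $q$ of degree at most $n$. By partial fractions,
\[
\sum_{j>k}\Res_{\sigma_j^2}\Psi=-\gamma_0\Psi(\infty)-\sum_{m\ge1}\gamma_m\Psi(-t_m^2).
\]
If $q$ has nonnegative coefficients, then so has the Laurent series of $(-1)^k\Psi$ on $\sigma_{k+1}^2<|\zeta|<\sigma_k^2$. The left side times $(-1)^k$ is then nonnegative. For $0\le m\le n$ take $q=\prod_{l\ge1,\,l\ne m}(\zeta+t_l^2)$. Only the term with $\gamma_m$ survives on the right, and the value of $\Psi$ in it has sign $(-1)^m$. Thus $|\gamma_m|=(-1)^{k+m-1}\gamma_m$.

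By \eqref{sincos}, the sum in (i) equals
\[
(-1)^k\sum_{m\ge1}\gamma_m\frac{\sin\theta(t_m)}{t_m}=(-1)^k\sum_{j>k}\rho_j ,
\]
and the sum in (ii) equals $(-1)^k\sum_{m\ge1}\gamma_m(1-\cos\theta(t_m))=(-1)^k\sum_{j>k}\sigma_j\rho_j$.
\end{proof}

For a balanced system and $t\ge0$, write $R=R(t)$ and $Y=\Sigma R$, and define
\[
X=\big[\,YC\tp,\ tRB\,\big],\qquad
\Theta(s)=\begin{bmatrix}tCR(s-A)^{-1}B\\ I-B\tp Y(s-A)^{-1}B\end{bmatrix}.
\]

\begin{lem}\label{lem:res}
Under Assumption 1:
\begin{enumerate}
\item[(i)] $\|\Theta\|_\infty\le1$;
\item[(ii)] $AY+YA\tp+XX\tp=0$ and $\|[I,0]-C(s-A)^{-1}X\|_\infty\le1$;
\item[(iii)] $t(s-A)R(s-A)^{-1}B=X\Theta(s)$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{lyap},
\[
R^{-1}(A\tp Y+YA)R^{-1}=\Sigma(\Sigma A\tp+A\Sigma)\Sigma+t^2(A\tp\Sigma+\Sigma A)=-\Sigma BB\tp\Sigma-t^2C\tp C .
\]
Let $s\in i\R$ and $z=(s-A)^{-1}Bv$. Then
\[
0=2\operatorname{Re}z^*Y(Az+Bv)=-|B\tp Yz|^2-|tCRz|^2+2\operatorname{Re}(B\tp Yz)^*v=|v|^2-|\Theta v|^2 ,
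\]
which proves (i). The same two computations for the dual system $(A\tp,C\tp,B\tp)$ give (ii). Finally, \eqref{lyap} implies $A\Sigma^2-\Sigma^2A=\Sigma C\tp C-BB\tp\Sigma$, and hence $RA-AR=YC\tp CR-RBB\tp Y$. Therefore
\[
t(s-A)Rz=t(RA-AR)z+tRBv=X\Theta v .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Let $\Theta_m^{(1)}$ and $\Theta_m^{(2)}$ be the two blocks of $\Theta$ at $t=t_m$. With the nodes of Lemma~\ref{lem:interp}(i) and (ii), respectively,
\[
C\Pi(s-A)^{-1}B=\sum_{m\ge1}\frac{\gamma_m}{t_m}\Theta_m^{(1)},\qquad
B\tp\Sigma\Pi(s-A)^{-1}B=-\gamma_0I-\sum_{m\ge1}\gamma_m\Theta_m^{(2)} .
\]
Both bounds follow from Lemma~\ref{lem:res}(i). By \eqref{steady}, $\cS_n(b)$ attains them at $s=0$.
\end{proof}

\section{Bounds for the excess cost}\label{app:cost}

We compare the true retained state with the state of the reduced model, through
\[
e(s)=[I,0](s-A)^{-1}B-(s-\hat A)^{-1}\hat B .
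\]
Take the nodes of Lemma~\ref{lem:interp}(i) and put $\alpha_m=\gamma_m/t_m$, so that $\sum_m|\alpha_m|=T$. Let $Y_m=\Sigma_1(\Sigma_1^2+t_m^2)^{-1}$, and note that $Y_m\le\Sigma_1^{-1}$.

\begin{lem}\label{lem:state}
For either reduced model, $e=-\sum_m\alpha_m(s-\hat A)^{-1}X_m\Theta_m$ with real matrices $X_m$ and rational functions $\Theta_m$ such that
\[
\|\Theta_m\|_\infty\le1,\qquad \hat AY_m+Y_m\hat A\tp+X_mX_m\tp=0,\qquad \|\hat C(s-\hat A)^{-1}X_m\|_\infty\le2 .
\]
\end{lem}

\begin{proof}
Consider truncation first. Let $\Theta_m$ be the function $\Theta$ of the full system at $t_m$. Let $X_m$ consist of the first $k$ rows of $X$ at $t_m$; this is the matrix $X$ of the truncated system. Multiply Lemma~\ref{lem:res}(iii) by $\alpha_m$, sum over $m$, and take the first $k$ rows:
\[
-A_{12}[0,I](s-A)^{-1}B=\sum_m\alpha_mX_m\Theta_m .
\]
The left side equals $-(s-A_{11})e$. The remaining claims follow from Lemma~\ref{lem:res}(i) and (ii).

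For homogenization we use the reciprocal system $(A^{-1},A^{-1}B,CA^{-1})$. It satisfies \eqref{lyap} with the same $\Sigma$, and by block inversion its truncation is $(\hat A^{-1},\hat A^{-1}\hat B,\hat C\hat A^{-1})$. Let $\tilde e$, $\tilde X_m$ and $\tilde\Theta_m$ be the objects just constructed, applied to this pair. The identity $(s^{-1}-A^{-1})^{-1}=-s(s-A)^{-1}A$, used for $A$ and for $\hat A$, gives $\tilde e(1/s)=-s\,e(s)$. The same identity then gives the stated representation, with $X_m=\hat A\tilde X_m$ and $\Theta_m(s)=\tilde\Theta_m(1/s)$.

The Lyapunov equation for $X_m$ follows from that for $\tilde X_m$ on multiplying by $\hat A$ and $\hat A\tp$. Finally, let $\tilde\Xi(s)=\hat C\hat A^{-1}(s-\hat A^{-1})^{-1}\tilde X_m$. Then
\[
\hat C(s-\hat A)^{-1}X_m=\tilde\Xi(0)-\tilde\Xi(1/s),
\]
and both terms lie within distance $1$ of $[I,0]$ by Lemma~\ref{lem:res}(ii).
\end{proof}

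\begin{lem}\label{lem:loop}
The function $E=Fe$ satisfies $\|E\|_2\le T\sqrt{2\hat J}$ and $\|E\|_\infty\le2\nu T$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:state} it suffices to show that $\Phi=F(s-\hat A)^{-1}X_m$ satisfies $\|\Phi\|_2^2\le2\hat J$ and $\|\Phi\|_\infty\le2\nu$. Since $0\le S\le\Sigma_1$,
\[
\|\Phi\|_2^2=\tr(FY_mF\tp)\le\tr(\hat B\tp S\Sigma_1^{-1}S\hat B)\le\tr(\hat B\tp S\hat B)=2\hat J .
\]

Put $\Xi=\hat C(s-\hat A)^{-1}X_m$ and $A_c=\hat A-\hat BF$. On $i\R$ the Riccati equation reads
\[
(s-\hat A)^*S+S(s-\hat A)=\hat C\tp\hat C-F\tp F .
\]
Multiply by $((s-\hat A)^{-1}\hat B)^*$ on the left and by $(s-\hat A)^{-1}X_m$ on the right. Using $(s-\hat A)^{-1}\hat B\hat W^{-1}=(s-A_c)^{-1}\hat B$, we obtain
\[
\Phi=(\hat G\hat W^{-1})^*\,\Xi-\Gamma^*,\qquad \Gamma=X_m\tp S(s-A_c)^{-1}\hat B .
\]
By \eqref{kalman} for the reduced model, $\hat W^{-1}$ and $\hat G\hat W^{-1}$ are contractions on $i\R$. So the first term has norm at most $2$, and the controllability Gramian of $\Gamma$ is at most $\Sigma_1$.

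For the observability Gramian of $\Gamma$, fix $\zeta\in\R^k$ and let $\eta(t)=\hat Ce^{tA_c}\zeta$. Then $\|\eta\|^2_{L^2(0,\infty)}\le\zeta\tp S\zeta$. The Riccati equation in the form $\hat A\tp S+SA_c+\hat C\tp\hat C=0$ gives
\[
X_m\tp Se^{tA_c}\zeta=\int_0^\infty(\hat Ce^{r\hat A}X_m)\tp\eta(t+r)\,dr .
\]
The right side is the adjoint of the convolution operator with symbol $\Xi$, applied to $\eta$. Its $L^2$ norm is thus at most $2\|\eta\|_{L^2}$, and the observability Gramian is at most $4S\le4\Sigma_1$. Hence the $i$-th Hankel singular value of $\Gamma$ is at most $2\sigma_i$, and $\|\Gamma\|_\infty\le4\sum_{i\le k}\sigma_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
We have $I+K(s-A)^{-1}B=\hat W+E=(I+E\hat W^{-1})\hat W$. The function $E\hat W^{-1}$ is stable, with norm at most $2\nu T\le1/4$. So $\hat W+E$ is invertible on the closed right half-plane, and $A-BK$ is Hurwitz. With $H=W_*\hat W^{-1}$, identity \eqref{regret} gives
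\begin{equation}\label{split}
\sqrt{2(J(K)-J_*)}=\|W_*(\hat W+E)^{-1}-I\|_2\le\tfrac43\big(\|H-I\|_2+\|E\|_2\big).
\end{equation}

Let $N=H^*H$ and $V=(G-\hat G)\hat W^{-1}$. By \eqref{tail}, $\|V\|_\infty\le2T\le1/4$. By \eqref{kalman}, $|Hv|$ is the norm of $(\hat W^{-1}v,G\hat W^{-1}v)$, whereas $|v|$ is the norm of $(\hat W^{-1}v,\hat G\hat W^{-1}v)$. Hence the singular values of $H$ on $i\R$ lie in $[3/4,5/4]$, and
\[
N-I=(\hat G\hat W^{-1})^*V+V^*(GW_*^{-1})H .
\]
It follows that $\|N-I\|_2\le2T\big(\sqrt{2\hat J}+\frac54\sqrt{2J_*}\big)$.

Both $H$ and $H^{-1}$ are stable, and $H(\infty)=I$. So $\tr(H-I)-\log\det H$ is holomorphic on the closed right half-plane and is $O(|s|^{-2})$. Its integral over $i\R$ therefore vanishes, and
\[
\|H-I\|_2^2=\frac1{2\pi}\int\tr(N-I-\log N)\,d\omega\le\|N-I\|_2^2 ,
\]
because $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$. Inserting this and Lemma~\ref{lem:loop} in \eqref{split}, we find
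\[
J(K)-J_*\le\tfrac{16}9T^2\Big(3\sqrt{\hat J}+\tfrac52\sqrt{J_*}\Big)^2\le28\,T^2(\hat J+J_*).
\]
For truncation, $2\hat J\le\tr(B_1\tp\Sigma_1B_1)\le\|G\|_2^2\le2J_*\|W_*\|_\infty^2\le2\nu^2J_*$.
\end{proof}

\section{Construction of the destabilized systems}\label{app:unstable}

The truncation of $\cS_n(b)$ is $\cS_k(b)$. Let $F^{(k)}$ be its optimal gain, and define a linear functional on rational functions by
\[
\Lambda_k(g)=\sum_{j\le k}\frac{F^{(k)}_j}{b_j}\Res_{\sigma_j}g .
\]
By \eqref{steady}, the loop transfer function $L=K(s-A)^{-1}B$ satisfies $L(0)=\Lambda_k(r_n)$. This number does not involve $b_{k+1},\dots,b_n$. Since $\det(s-A+BK)=\det(s-A)(1+L(s))$ and $L(\infty)=0$, the closed loop has a positive eigenvalue whenever $1+L(0)<0$.

Let $d_j=2\sum_{i\le j}\sigma_i$ and $\omega(d)=\sqrt{1+d^2}-1$. The system $\cS_k(b)$ has $\hat G(0)=d_k$, and $\hat W(0)>0$ by stability. So \eqref{kalman} gives
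\begin{equation}\label{dc}
\Lambda_k(r_k)=\omega(d_k).
\end{equation}
For $j\le k$ put
\[
w_j^{(k)}=\frac{\Lambda_k(r_j-r_{j-1})}{2\sigma_j},\qquad \bar w_j=\frac{\omega(d_j)-\omega(d_{j-1})}{2\sigma_j}.
\]
The function $\omega$ is convex with $\omega'<1$. Hence $\bar w_1\le\bar w_2\le\dots<1$, and $\sigma_1\ge1$ implies $\bar w_1\ge(\sqrt5-1)/2$.

\begin{lem}\label{lem:weights}
There are $b_1,b_2,\ldots>0$ such that $\sum_{j\le k}|w_j^{(k)}-\bar w_j|<1/100$ for every $k$.
\end{lem}

\begin{proof}
For $k=1$ the sum vanishes by \eqref{dc}. Suppose that $b_1,\dots,b_k$ have been chosen, and let $b_{k+1}\to0$. The Riccati solutions of $\cS_{k+1}(b)$ stay bounded by $\Sigma$. The last row and column of $A$ and the last entry of $B$ tend to zero. So the leading $k\times k$ block of any limit point is a positive semidefinite solution of the Riccati equation of $\cS_k(b)$.

By uniqueness, $F_j^{(k+1)}\to F_j^{(k)}$ for $j\le k$. Thus $\Lambda_{k+1}(r_j)\to\Lambda_k(r_j)$ and $w_j^{(k+1)}\to w_j^{(k)}$ for $j\le k$. By \eqref{dc} for $k$ and $k+1$, also $w_{k+1}^{(k+1)}\to\bar w_{k+1}$. The strict inequality therefore persists for small $b_{k+1}$.
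\end{proof}

\begin{lem}\label{lem:dc}
With these $b_j$, we have $1+\Lambda_k(r_n)\le\nu-T/5$ for all even $k<n$.
\end{lem}

\begin{proof}
Write $w_j=w_j^{(k)}$. The function
\[
\chi=\sum_{j=1}^kw_j\Big(\frac1{r_{j-1}}-\frac1{r_j}\Big)
\]
is holomorphic in the right half-plane. The residues of $r_m/r_j$ in that half-plane add up to $\max(d_m-d_j,0)$. Hence those of $\chi r_m$ add up to
\[
\sum_{j\le\min(m,k)}2\sigma_jw_j=\Lambda_k(r_{\min(m,k)}).
\]
For $m=1,\dots,k$ this is a nonsingular triangular system for the values $\chi(\sigma_j)$, and it shows that $\chi(\sigma_j)=F_j^{(k)}/b_j$. Taking $m=n$ and using \eqref{dc}, we get
\[
\Lambda_k(r_n)=\omega(d_k)-\Delta,\qquad \Delta=\sum_{i>k}\Res_{\sigma_i}(\chi r_n).
\]

Let $\tau_j=(-1)^{k-j}\sum_{i>k}\Res_{\sigma_i}(r_n/r_j)$. This is the coefficient $c_{-1}$ in \eqref{laurent} after the first $j$ factors have been deleted. Hence $T=\tau_0\ge\tau_1\ge\dots\ge\tau_k=d_n-d_k$. As $k$ is even,
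\[
\Delta=\sum_{j=1}^k(-1)^{j-1}w_j(\tau_{j-1}+\tau_j).
\]
Replacing $w_j$ by $\bar w_j$ changes this sum by at most $T/50$ and turns it into
\[
\bar w_1T+\sum_{j=1}^{k-1}(-1)^j(\bar w_{j+1}-\bar w_j)\tau_j-\bar w_k\tau_k\ \ge\ (2\bar w_1-1)T-\tau_k .
\]
Since $\sqrt5-2-1/50>1/5$, we conclude that $\Delta\ge T/5-(d_n-d_k)$. The claim follows from $\omega(d_k)\le d_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unsafe}]
Part (i) follows from Lemma~\ref{lem:dc}. For (ii), let $\pi_i=(r_n/r_k)(\sigma_i)>0$ for $i\le k$, and let $\eps>0$. Set
\[
(\lambda_i,B_i,C_i)=\begin{cases}(\sigma_i,\ b_i/\pi_i,\ b_i/\pi_i),&i\le k,\\(-\sigma_i,\ 1/\eps,\ -1/\eps),&i>k,\end{cases}
\qquad A_{ij}=-\frac{B_iC_j}{\lambda_i+\lambda_j}.
\]
Equations \eqref{lyap} hold by substitution, so no eigenvalue of $A$ has positive real part. If $Az=\lambda z$ with $\lambda\in i\R$, then \eqref{lyap} gives in turn $Cz=0$, $A\tp\Sigma z=-\lambda\Sigma z$, $B\tp\Sigma z=0$ and $A\Sigma^2z=\lambda\Sigma^2z$. A nontrivial eigenspace would thus be invariant under $\Sigma^2$ and contain a coordinate vector. This contradicts $C_j\ne0$, so $A$ is Hurwitz.

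We next compute the homogenized model. The pair $(A_{22},B_2)$ has the form \eqref{sym} with singular values $\sigma_{k+1},\dots,\sigma_n$. So \eqref{steady} gives
\[
\hat B_i=B_i\Big(1+\sum_{j>k}\frac{\Res_{\sigma_j}(r_n/r_k)}{\sigma_i-\sigma_j}\Big)=B_i\pi_i=b_i .
\]
Since $A_{21}=-A_{12}\tp$ and $C_2=-B_2\tp$, we have $\hat C=\hat B\tp$ and $\hat A=\hat A\tp$. The Lyapunov equation then determines $\hat A$. Thus the homogenized model is $\cS_k(b)$, and $F=F^{(k)}$ for every $\eps$.

As $\eps\to\infty$, the closed-loop matrix tends to $\diag(A_{11}-B_1F,\,0)$. By \eqref{steady},
\[
(-A_{11}^{-1}B_1)_j=\frac{\pi_j}{b_j}\Res_{\sigma_j}r_k=\frac1{b_j}\Res_{\sigma_j}r_n .
\]
Hence $1-FA_{11}^{-1}B_1=1+\Lambda_k(r_n)<0$, and $A_{11}-B_1F$ has a positive eigenvalue. By continuity of the spectrum, the closed loop is unstable for all large $\eps$.
\end{proof}

\end{document}
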